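\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{Sharp thresholds and the exact error exponent of orthogonal symmetric non-negative matrix factorization in block models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paul and Chen proved that orthogonal symmetric non-negative matrix tri-factorization (OSNTF) is consistent for community detection in block models with a full rank connectivity matrix and expected degrees $\omega(\log^2N)$. We determine how sparse the graph may be and how many nodes are mis-clustered, for a fixed number of communities, bounded degree heterogeneity and a positive connectivity matrix that may be singular. The adjacency factorization has a sharp threshold at degree scale $\sigma_*^{-1}(2\log N/\log\log N)^{1/2}$, with an explicit constant $\sigma_*$. The Laplacian factorization has a sharp threshold, which in the stochastic block model lies at minimum expected degree $\frac12\log N$. Above the thresholds we prove upper and lower bounds on the mis-clustering rate with the same exponent, and deduce the threshold for exact recovery. In the balanced degree corrected planted partition model the Laplacian factorization attains the minimax exponent without any refinement step. With a floor on the degrees, it does so however slowly the degrees diverge. The adjacency factorization attains this exponent only when the degrees are homogeneous.
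\end{abstract}

\noindent\textit{Keywords:} community detection, degree corrected stochastic block model, error exponent, non-negative matrix factorization, sparse networks.

\section{Introduction}

A basic task in the analysis of a network is to divide its nodes into communities whose members connect to the rest of the network in similar ways. Procedures for this task are usually compared under the stochastic block model (SBM) and its degree corrected version (DCSBM) \cite{kn11}. Consistency, meaning that a vanishing fraction of the nodes is mis-clustered, is known for modularity and likelihood criteria \cite{bc09,zlz12} and for spectral clustering \cite{qr13,lr15}.

Later work has asked for the exact exponent of the error. Abbe and Sandon \cite{as15} found the information-theoretic threshold for exact recovery in the general SBM. Gao, Ma, Zhang and Zhou \cite{gmzz18} found the minimax exponent in the assortative DCSBM and attained it by a two-stage procedure. Spectral methods reach the exact recovery threshold for two symmetric blocks, both with the adjacency matrix \cite{afwz20} and with the Laplacian \cite{dls21}. Zhang \cite{zhang23} obtained matching upper and lower exponents in the SBM for adjacency spectral clustering after removal of the high degree nodes.

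This paper concerns the orthogonal symmetric non-negative matrix tri-factorization (OSNTF) of \cite{ding06}, which fits a DCSBM to a matrix by least squares. Paul and Chen \cite[Theorems 2 and 3]{pc16} proved that its global minimizer is consistent on a graph with $N$ nodes. They assume expected degrees $\omega(\log^2N)$ and a lower bound on the smallest population eigenvalue. The journal version \cite{pc25} also treats consistency of the global minimizer. Dache, Vandaele and Gillis \cite{dvg26} recently gave a fast row-by-row algorithm and observed accuracy comparable to that of likelihood methods. To our knowledge, no exponential rate, lower bound or sparsity threshold has been proved for OSNTF.

We prove three results. Theorem \ref{th:finite} is an elementary finite-sample bound for any number of communities. It contains the theorems of \cite{pc16} and removes their rank condition. The two main results take the number of communities fixed and the degree parameters bounded. Theorem \ref{th:threshold} locates the sparsity thresholds of OSNTF, including the constants. Theorem \ref{th:rate} gives the exact error exponent everywhere above these thresholds. Its statement is modeled on that of \cite{zhang23}, but it allows degree correction, covers the normalized Laplacian below the connectivity threshold, and needs no removal of nodes. It holds even when the spectral norm of the noise exceeds the smallest population eigenvalue. The positive results also apply to well initialized local solutions.

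Section 2 defines the estimator and gives two algebraic facts about it. Section 3 explains where the thresholds come from. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

\section{Methods}

Let $A$ be the adjacency matrix of a simple undirected graph on $N$ nodes, with degrees $d_i$. The normalized Laplacian $L$ and its floored version $L_\tau$ are given by
\[
L_{ij}=\frac{A_{ij}}{\sqrt{d_id_j}},\qquad (L_\tau)_{ij}=\frac{A_{ij}}{\sqrt{\max(d_i,\tau)\max(d_j,\tau)}},
\]
with $0/0=0$. The floor is a variant of the additive regularization of \cite{cct12,qr13}. We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|$ for the spectral, Frobenius and Euclidean norms. Inequalities between matrices are entrywise.

Let $\cH_+^{N\times K}$ be the set of non-negative $N\times K$ matrices with orthonormal columns. For a symmetric $M\ge0$ with zero diagonal, the OSNTF of order $K$ solves
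\begin{equation}\label{eq:osntf}
\min_{H\in\cH_+^{N\times K},\ X\ge0}\|M-HXH^T\|_F .
\end{equation}
For a given $H$ the best $X$ is $H^TMH$, and the squared residual is $\|M\|_F^2-\|H^TMH\|_F^2$. We call $\|H^TMH\|_F^2$ the \emph{value} of $H$. The global minimizers of \eqref{eq:osntf} are the matrices of largest value.

Each row of $H$ has at most one non-zero entry, and its column is the label of the node. The mis-clustering rate $r$ is the fraction of wrongly labeled nodes, minimized over permutations of the labels. A node with a zero row counts as an error.

\subsection{A row-wise characterization of OSNTF}

Call $H\in\cH_+^{N\times K}$ \emph{row-optimal} if, with $X=H^TMH$ held fixed, the residual cannot be reduced by replacing one row of $H$ with a non-negative row having at most one non-zero entry. These are the points at which the updates of \cite{dvg26} make no progress.

\begin{lem}\label{lem:row}
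Every global minimizer is row-optimal. Let $H$ be row-optimal, and suppose that the rows of $X=H^TMH$ have norms $x_k>0$. Let $e_i$ be the label of node $i$, chosen arbitrarily for a zero row, and put
\[
h_i=H_{ie_i},\qquad u_i=\sqrt N\,x_{e_i}h_i,\qquad Y_{kl}=\frac{X_{kl}}{x_kx_l},\qquad g_k(i)=\sum_jM_{ij}Y_{ke_j}u_j .
\]
Then for all $i$ and $k$,
\begin{equation}\label{eq:row}
u_i=g_{e_i}(i),\qquad g_k(i)\le\Big\{1+\frac{h_i^2}{4}\Big(1+\frac{x_{e_i}^2}{x_k^2}\Big)\Big\}\,g_{e_i}(i).
\end{equation}
\end{lem}

Thus $u$ solves a linear equation, and each node takes a label whose score $g_k(i)$ is nearly the largest.

\subsection{Uniqueness without full rank}

Let $K\ge2$, and let $S$ be a symmetric $K\times K$ matrix with positive entries and singular values $\lambda_1\ge\dots\ge\lambda_K$. Set $V_0=0$ and
\begin{equation}\label{eq:sigma}
V_j=\max\big\{\|G^TSG\|_F^2:\ G\in\mathbb R_+^{K\times j},\ \|G\|_2\le1\big\},\qquad
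\sigma_*^2=\min_{1\le m\le K}\frac{V_K-V_{K-m}}{m}.
\end{equation}
Note that $V_K=\|S\|_F^2$.

\begin{lem}\label{lem:unique}
Suppose that no two rows of $S$ are proportional. Then only permutation matrices attain $V_K$, and $\sigma_*>0$. Moreover $V_1=\lambda_1^2$, and
\begin{equation}\label{eq:sandwich}
\lambda_K^2\le\sigma_*^2\le\frac{\lambda_2^2+\dots+\lambda_K^2}{K-1}<\lambda_1^2 .
\end{equation}
\end{lem}

\section{Motivation and comparison with spectral clustering}

This section is informal and is not used in the proofs. In a sparse graph a column of $H$ can describe either a community or a small subgraph. Suppose that the degrees are of order $d$, that $M=A/d$, and that the population version of $M$ has middle factor $S$. Then $j$ columns spent on communities can earn the value $V_j$. A column spent on a star with $\sigma^2d^2$ leaves earns $\sigma^2$. By \eqref{eq:sigma}, moving some columns to stars is profitable exactly when $\sigma>\sigma_*$. In the relevant range of $d$ the largest stars have about $2\log N/\log\log N$ leaves, which suggests the threshold. The main work is to show that nothing more is gained by columns that mix stars with communities.

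The same stars produce the extreme eigenvalues of a sparse graph \cite{ks03,bbk19}. They overtake the $K$th population eigenvalue once $\sigma>\lambda_K$. By \eqref{eq:sandwich}, OSNTF lasts at least this long, and it can last strictly longer. For example,
\[
S=\begin{pmatrix}3&2&1\\2&2&2\\1&2&3\end{pmatrix}
\]
has $\lambda_3=0<\sigma_*$, and by continuity $\lambda_3<\sigma_*$ also for nearby matrices of full rank.

For the Laplacian the competing subgraphs are isolated edges, each of which earns the largest possible value $1$. They disappear when the expected degrees pass $\frac12\log N$. Hoffman, Kahle and Paquette \cite{hkp21} found this threshold for the spectral gap of the giant component of an Erd\H{o}s--R\'enyi graph.

\section{Consistency and error rate of OSNTF}

Node $i$ has a community $z_i\in\{1,\dots,K\}$, where $K\ge2$, and a degree parameter $\theta_i>0$. The entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means
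\begin{equation}\label{eq:model}
\cA_{ij}=\frac dN\,\theta_i\theta_jB_{z_iz_j}\le1,
\end{equation}
where $B\ge0$ is symmetric. The SBM is the case $\theta_i\equiv1$. We use \eqref{eq:model} to define $\cA_{ii}$ as well, and put $\delta_i=\sum_j\cA_{ij}$.

The matrix $M$ is one of $A/d$, $L$ and $L_\tau$. Dividing $A$ by $d$ does not change the factor $H$. The population version of $M$ is $\cM_{ij}=\bar w_i\bar w_j\cA_{ij}/d$, where $\bar w_i=1$ for $A/d$ and $\bar w_i=(\delta_i/d)^{-1/2}$ for both Laplacians. As observed in \cite{pc16}, it has an exact factorization $\cM=\bar H\bar S\bar H^T$. Here $\bar H\in\cH_+^{N\times K}$ has the non-zero entries $\bar h_i=\bar H_{iz_i}$, and
\[
\bar h_i=\frac{\bar w_i\theta_i}{\sqrt{N\bar\omega_{z_i}}},\qquad
\bar S_{kl}=\sqrt{\bar\omega_k\bar\omega_l}\,B_{kl},\qquad
\bar\omega_k=\frac1N\sum_{i:z_i=k}\bar w_i^2\theta_i^2 .
\]

\subsection{Recovery without a rank condition}

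Let $\gamma$ be the minimum, over pairs $a\ne b$, of the second singular value of the matrix formed by rows $a$ and $b$ of $\bar S$. It is at least the smallest singular value of $\bar S$, and it is positive whenever the rows of $B$ are pairwise linearly independent.

\begin{thm}\label{th:finite}
For all $N$ and $K$, every global minimizer of \eqref{eq:osntf} satisfies
\[
r\le\frac{32K\,\|M-\cM\|_2^2}{\gamma^2N\min_i\bar h_i^2}.
\]
\end{thm}

Theorems 2 and 3 of \cite{pc16} assume $N\min_i\bar h_i^2\asymp K$, so that our bound is $O(\|M-\cM\|_2^2/\gamma^2)$. Under their eigenvalue conditions, and with the concentration bounds they use, this is $O_p(\sqrt{K\max_i\delta_i\log N}/\|\cA\|_F)$ for $A$ and $O_p(\sqrt{K\log N/\min_i\delta_i})$ for $L$. Their growth conditions send both quantities to zero.

\subsection{Convergence of the objective function and sparsity thresholds}

From now on $N\to\infty$, $d\to\infty$, and we assume the following.
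\begin{itemize}
\item[(A1)] $K$ and $B$ are fixed, the entries of $B$ are positive, and no two rows of $B$ are proportional.
\item[(A2)] The $\theta_i$ lie in a fixed compact subset of $(0,\infty)$. The empirical distribution of the pairs $(z_i,\theta_i)$ converges weakly to the law of a pair $(Z,\vartheta)$ with $\PP(Z=k)>0$ for every $k$.
\end{itemize}
Put $\kappa_a=\EE[\vartheta B_{aZ}]$, so that $\delta_i=(1+o(1))d\theta_i\kappa_{z_i}$ uniformly in $i$. Define
\[
\nu(k,\theta)=\begin{cases}\theta&\text{if }M=A/d,\\ 1/\kappa_k&\text{if }M=L\text{ or }L_\tau,\end{cases}
\qquad \omega_k=\EE\big[\vartheta\,\nu(Z,\vartheta)\,1\{Z=k\}\big].
\]
Then $\bar S$ converges to the matrix $S$ with entries $\sqrt{\omega_k\omega_l}B_{kl}$. The quantities $V_j$, $\sigma_*$ and $\lambda_j$ will refer to this $S$. Let
\[
\sigma_N=\frac1d\sqrt{\frac{2\log N}{\log\log N}} .
\]
Our positive results hold in each of the following cases, where $c>0$ is any constant.
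\begin{itemize}
\item[(C1)] $M=A/d$ and $\limsup\sigma_N<\sigma_*$.
\item[(C2)] $M=L$ and $\sum_ie^{-\delta_i}\le N^{1/2-c}$.
\item[(C3)] $M=L_\tau$, with a deterministic $\tau$ satisfying $cd\le\tau\le\min_i\delta_i$.
\end{itemize}
Case (C3) places no condition on how fast $d$ grows. We write w.h.p.\ for ``with probability tending to one''. We need two published concentration bounds, stated here for model \eqref{eq:model}.

\begin{prop}\label{prop:conc}
Let $\bar d=N\max_{ij}\cA_{ij}$. There is an absolute constant $C$ for which the following hold.

(a) {\rm(\cite[Theorem 2.1]{llv17})} With probability at least $1-1/N$, whenever $A'$ is obtained by deleting all edges at some set of at most $10N/\bar d$ nodes, we have $\|A'-\EE A\|_2\le C(\sqrt{\bar d}+\sqrt{d'})$, where $d'$ is the maximum degree of $A'$.

(b) {\rm(\cite[Corollary 1.3]{bbk19})} Let $d=o(\log N)$ and $\ell_N=\log N/\log(\log N/d)$. For each $\epsilon>0$, w.h.p.\ $\|A-\EE A\|_2\le(1+\epsilon)\sqrt{\ell_N}+C\sqrt{\bar d}$.
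\end{prop}

\begin{lem}\label{lem:graph}
Fix $\Gamma\ge1$ and $\epsilon\in(0,1)$, and let $R_0$ be a constant that is sufficiently large given $\Gamma$. Let $U$ consist of the nodes of degree greater than $R_0d$ and their neighbors. The following hold w.h.p.
\begin{itemize}
\item[(a)] $\sum_{i\in U}(1+d_i/d)^2\le Ne^{-\Gamma d}$.
\item[(b)] For $M=A/d$ we have $M=\cM+E+F$, where $\|E\|_2=o(1)$, the matrix $F\ge0$ vanishes outside $U\times U$, and $\|F\|_2\le(1+o(1))\sigma_N+o(1)$. In cases (C2) and (C3) the same holds with $F=0$.
\item[(c)] For each sufficiently small fixed $\eta>0$, at most $e^{\epsilon d}\sum_ie^{-\delta_i}$ nodes have degree less than $\eta d$.
\item[(d)] If $d\le\sqrt{\log N}$, the graph contains $K$ node-disjoint stars with $\lceil(1-\epsilon)\ell_N\rceil$ leaves each.
\end{itemize}
\end{lem}

Let $O_j$ be the largest value of a matrix in $\cH_+^{N\times j}$, with $O_0=0$. The next lemma makes the argument of Section 3 precise.

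\begin{lem}\label{lem:value}
Suppose that $M=A/d$ and $\sigma_N\to\sigma<\infty$, or that (C2) or (C3) holds, in which case put $\sigma=0$. For $j\le K$,
\[
O_j\overset{p}{\to}\Phi_j(\sigma):=\max_{0\le m\le j}\{V_{j-m}+m\sigma^2\}.
\]
\end{lem}

Call an estimator $\hat H\in\cH_+^{N\times K}$ \emph{admissible} if it is row-optimal and its value is at least $V_K-o_p(1)$. In cases (C1)--(C3) global minimizers are admissible, by Lemmas \ref{lem:row} and \ref{lem:value}.

Many local solutions are admissible too. Build $H^0$ from any consistent labeling, with the entries of each column proportional to $d_i$ for $A$ and to $\sqrt{d_i}$ for the Laplacians. Since $\EE(d_i-\delta_i)^2=O(d)$, we have $\|H^0-\bar H\|_F=o_p(1)$ up to a permutation. By Lemma \ref{lem:graph}(b) the value of $H^0$ is at least $V_K-o_p(1)$. Hence any row-optimal point that a descent method reaches from $H^0$ is admissible.

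Our first main result shows that (C1) and (C2) are sharp. Below, $P$ ranges over permutation matrices.

\begin{thm}\label{th:threshold}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] In cases (C1)--(C3), every admissible $\hat H$ satisfies $\min_P\|\hat H-\bar HP\|_F\overset{p}{\to}0$ and $r\overset{p}{\to}0$.
\item[(b)] Let $M=A/d$ and $\sigma_N\to\sigma\in(\sigma_*,\infty]$. There is $c>0$ such that w.h.p.\ every global minimizer has $\min_P\|\hat H-\bar HP\|_F\ge c$. If $\sigma$ lies in the non-empty interval $(\sigma_*,\lambda_1)$, then also $r\ge c$.
\item[(c)] Let $M=L$ and $\sum_ie^{-\delta_i}\ge N^{1/2+c}$ for some $c>0$. Then w.h.p.\ every global minimizer has $r\ge1-\max_k\PP(Z=k)-o(1)$.
\end{itemize}
\end{thm}

In the SBM, $\sum_ie^{-\delta_i}\asymp Ne^{-\min_i\delta_i}$. The observation in \cite{pc16} that the Laplacian factorization needs no regularization is therefore valid down to $\min_i\delta_i=\frac12\log N$. Below that point the global minimizer is asymptotically no better than a constant labeling.

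\subsection{Characterizing mis-clustering}

Put $b_a=(\sum_l\omega_lB_{al}^2)^{1/2}$. For $a\ne k$ define
\begin{equation}\label{eq:J}
c_{ak}(l,\theta)=\nu(l,\theta)\Big(\frac{B_{al}}{b_a}-\frac{B_{kl}}{b_k}\Big),\qquad
J_{ak}=\max_{t\in\mathbb R}\EE\Big[\vartheta B_{aZ}\big(1-e^{-tc_{ak}(Z,\vartheta)}\big)\Big].
\end{equation}
By (A1) and the Cauchy--Schwarz inequality,
\[
\EE[\vartheta B_{aZ}c_{ak}(Z,\vartheta)]=b_a-b_k^{-1}\sum_l\omega_lB_{al}B_{kl}>0 .
\]
Since $c_{ka}=-c_{ak}$, it follows that $c_{ak}$ takes both signs. Hence the maximum in \eqref{eq:J} is attained at a finite $t>0$, and $0<J_{ak}<\kappa_a$. Let
\[
J_a=\min_{k\ne a}J_{ak},\qquad \Psi=\sum_{i=1}^N\exp(-d\theta_iJ_{z_i}).
\]
Define the margin of node $i$, which depends only on the $i$th row of $A$, and its counting function by
\[
\mu_i=\min_{k\ne z_i}\frac1d\sum_jA_{ij}\,c_{z_ik}(z_j,\theta_j),\qquad n(\xi)=\#\{i:\mu_i<\xi\}.
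\]
The next lemma reduces the errors of OSNTF to these margins.

\begin{lem}\label{lem:margin}
In cases (C1)--(C3) there is $c_0>0$ such that for every admissible $\hat H$ and every fixed $\xi>0$, w.h.p.
\[
\tfrac12n(-\xi)-e^{-c_0d}\Psi\le Nr\le2n(\xi)+e^{-c_0d}\Psi .
\]
\end{lem}

Our second main result follows from it by large deviation estimates.

\begin{thm}\label{th:rate}
Assume (A1), (A2) and one of (C1)--(C3). Let $\hat H$ be a global minimizer of \eqref{eq:osntf}, or any other admissible estimator. For every $\epsilon>0$, w.h.p.
\[
\big\lfloor e^{-\epsilon d}\,\Psi\big\rfloor\le Nr\le e^{\epsilon d}\,\Psi .
\]
\end{thm}

\begin{cor}\label{cor:exact}
In the setting of Theorem \ref{th:rate}, $\PP(r=0)\to1$ if $\Psi\le N^{-c}$ for some $c>0$, and $\PP(r=0)\to0$ if $\Psi\ge N^{c}$ for some $c>0$. In the SBM with $d=\alpha\log N$, the threshold for exact recovery is $\alpha\min_aJ_a=1$.
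\end{cor}

\subsection{Application to the planted partition model}

The following model is the degree corrected form of the four parameter SBM considered in \cite{pc16}.

\begin{cor}\label{cor:pp}
Let $B$ have diagonal entries $p>0$ and off-diagonal entries $q>0$, with $p\ne q$. Let $Z$ be uniform and independent of $\vartheta$, with $\EE\vartheta=1$. For $L$ and $L_\tau$,
\[
J_a=\frac{(\sqrt p-\sqrt q)^2}{K}.
\]
For the adjacency matrix, $\sigma_*=|p-q|\,\EE[\vartheta^2]/K$ and
\[
J_a=\frac1K\max_{t\in\mathbb R}\EE\big[\vartheta\{p(1-e^{-t\vartheta})+q(1-e^{t\vartheta})\}\big]\le\frac{(\sqrt p-\sqrt q)^2}{K},
\]
with equality if and only if $\vartheta$ is constant.
\end{cor}

For $p>q$ and communities of equal size, the minimax risk in \cite{gmzz18} is $N^{-1}\sum_i\exp\{-d\theta_i(\sqrt p-\sqrt q)^2/K\}$, to first order in the exponent. So the OSNTF of $L$ attains the minimax exponent under (C2), and the OSNTF of $L_\tau$ attains it whenever $d\to\infty$. The adjacency matrix tolerates much sparser graphs than $L$. However, it weights the vote of a neighbor $j$ by $\theta_j$, and this makes its exponent strictly smaller under degree heterogeneity.

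\section{Discussion}

Several questions remain. Theorems \ref{th:threshold} and \ref{th:rate} assume fixed $K$, positive $B$ and bounded degree parameters. Outside that setting we have only Theorem \ref{th:finite}. We have not treated the critical windows. For $\sigma\ge\lambda_1$ we show that the adjacency factor is inconsistent, but we prove nothing about the labels read from it. For a general $B$, the exponent $J_a$ is that of OSNTF, and we do not claim that it equals the information-theoretic one. Finally, the results cover well initialized row-optimal points, but they do not bound the number of iterations needed to reach one.

\section{Appendix}

Constants $c,C>0$ do not depend on $N$ and may change from line to line. On an event that holds w.h.p., $o(1)$ denotes a term bounded by a deterministic null sequence. Under (C1) it suffices to argue along subsequences, so we assume $\sigma_N\to\sigma<\sigma_*$. Under (C2) and (C3) we put $\sigma=0$. Under (A1) and (A2) we have $\cM_{ij}\asymp1/N$ and $\bar h_i\asymp N^{-1/2}$ uniformly.

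For an $N\times N$ matrix $Q$, a matrix $Y$ of order at most $K$ and a labeling $e$, let $Q[Y,e]$ have the entries $Q_{ij}Y_{e_ie_j}$. Then
\begin{equation}\label{eq:schur}
\|Q[Y,e]\|_2\le K\max_{kl}|Y_{kl}|\,\|Q\|_2,\quad\text{and the factor $K$ can be dropped if }Q\ge0 .
\end{equation}
The first bound follows from $Q[Y,e]=\sum_k\mathrm{diag}(1\{e_i=k\})\,Q\,\mathrm{diag}(Y_{ke_j})$, and the second from entrywise domination.

\subsection{Proof of Lemma \ref{lem:row}}

Let $W$ be obtained from $H$ by an allowed change of row $i$. If no column of $W$ is zero, rescaling the columns shows that $WXW^T$ is a feasible fit in \eqref{eq:osntf}. If a column is zero, that column of $H$ was the $i$th coordinate vector. Then $W=HT$ for some $T\ge0$, and $WXW^T$ is again feasible. So global minimizers are row-optimal.

Write $a=e_i$, $h=h_i$ and $m_k=(MHX)_{ik}=x_kg_k(i)/\sqrt N\ge0$. Since $M_{ii}=0$, replacing row $i$ by the row with entry $t$ in column $k$ gives a squared residual equal to a constant plus
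\[
f(t,k)=-4tm_k+2t^2(x_k^2-h^2X_{ak}^2)+t^4X_{kk}^2 .
\]
If $h=0$, row-optimality gives $f\ge0$. Then every $m_k$ is zero and \eqref{eq:row} holds. If $h>0$, then $\partial_tf(h,a)=0$ gives $m_a=hx_a^2$, which is the first part of \eqref{eq:row}. Furthermore,
\[
-2h^2x_a^2-h^4x_a^2\le f(h,a)\le f(hx_a/x_k,k)\le-4hx_a\frac{m_k}{x_k}+2h^2x_a^2+\frac{h^4x_a^4}{x_k^2}.
\]
Rearranging gives the second part. \qed

\subsection{Proof of Lemma \ref{lem:unique}}

Let $G$ attain $V_K$ and put $Q=GG^T\ge0$. Equality holds in $\|G^TSG\|_F\le\|G^TS\|_F\le\|S\|_F$, and $I-Q$ is positive semi-definite. Hence $QS=S$. Let $s>0$ be the vector of row norms of $S$. The triangle inequality gives $s\le Qs$, while $s^TQs\le s^Ts$. So the triangle inequality is an equality in every row, and $Q_{kl}>0$ forces rows $k$ and $l$ of $S$ to be proportional. Thus $Q$ is diagonal, and $QS=S$ gives $Q=I$. A non-negative orthogonal matrix is a permutation matrix. Padding with zero columns now shows that $V_j<V_K$ for $j<K$, so $\sigma_*>0$.

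Multiplication by contractions does not increase singular values, so $V_j\le\lambda_1^2+\dots+\lambda_j^2$. This gives $\sigma_*\ge\lambda_K$. By the Perron--Frobenius theorem, $V_1=\lambda_1^2$ and $\lambda_2<\lambda_1$. Taking $m=K-1$ in \eqref{eq:sigma} completes the proof. \qed

\subsection{Proof of Theorem \ref{th:finite}}

We compare the rows of a low rank fit with the population rows, a device also used for the initialization in \cite{gmzz18}. Let $\hat M$ be the fitted matrix. From $\|M-\hat M\|_F\le\|M-\cM\|_F$ and $\mathrm{rank}(\hat M-\cM)\le2K$,
\[
\|\hat M-\cM\|_F^2\le2\langle M-\cM,\hat M-\cM\rangle\le2\sqrt{2K}\,\|M-\cM\|_2\|\hat M-\cM\|_F .
\]
So $\|\hat M-\cM\|_F^2\le8K\|M-\cM\|_2^2$.

Row $i$ of $\cM$ is $\bar h_ip_{z_i}$, where $p_a$ is row $a$ of $\bar S\bar H^T$. The rows of $\hat M$ with label $k$ lie on a line $\mathcal R_k$ through the origin. By the Eckart--Young theorem, $\mathrm{dist}^2(p_a,\mathcal R_k)+\mathrm{dist}^2(p_b,\mathcal R_k)\ge\gamma^2$ for $a\ne b$. Also $\|p_a\|\ge\gamma$. Say that label $k$ \emph{serves} community $a$ if $\mathrm{dist}^2(p_a,\mathcal R_k)<\gamma^2/2$. Each label serves at most one community.

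Give node $i$ the weight $\bar h_i^2$, so that every community has weight one. A node that has a zero row, or whose label does not serve its community, contributes at least $\bar h_i^2\gamma^2/2$ to $\|\hat M-\cM\|_F^2$. Such nodes have total weight at most $W=16K\|M-\cM\|_2^2/\gamma^2$. In particular, at most $W$ communities are served by no label. As there are only $K$ labels, at most $W$ communities are served by more than one. Match every remaining community with its unique label, and extend this to a permutation. The mis-clustered nodes then have weight at most $2W$. \qed

\subsection{Proof of Lemma \ref{lem:graph}}

\emph{Part (a).} We have $\EE e^{2d_i}\le e^{Cd}$, so for large $R_0$,
\begin{equation}\label{eq:tail}
\EE\big[e^{d_i}1\{d_i>R_0d\}\big]\le e^{-(\Gamma+1)d}.
\end{equation}
The sum in (a) is at most $\sum_{i:d_i>R_0d}\{(1+d_i/d)^2+d_i(1+R_0)^2\}\le C\sum_{i:d_i>R_0d}e^{d_i}$. Now apply Markov's inequality.

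\emph{Part (c).} Chernoff's bound with parameter $\log(1/\eta)$ gives
\begin{equation}\label{eq:low}
\PP(d_i<\eta d)\le Ce^{-\delta_i+\eta'd},\qquad\eta'=\eta\log(1/\eta)+C\eta .
\end{equation}
The bound remains valid if two potential edges are left out of $d_i$. Since $\eta'\to0$ as $\eta\to0$, Markov's inequality proves (c).

\emph{Part (d).} Take $K$ pairs of node sets, all disjoint and of size $\lfloor N/2K\rfloor$, and let $m=\lceil(1-\epsilon)\ell_N\rceil=o(\log N)$. All edge probabilities are at least $cd/N$. So a node in the first set of a pair has at least $m$ neighbors in the second with probability at least $(c'd/m)^me^{-Cd}\ge N^{-1+\epsilon-o(1)}$. These events are independent, and hence w.h.p.\ one of them occurs in each pair.

\emph{Part (b) for $A/d$.} Obtain $A'$ by deleting all edges at nodes of degree greater than $R_0d$. By (a), Proposition \ref{prop:conc}(a) and $\|\cA-\EE A\|_2\le1$,
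\begin{equation}\label{eq:trim}
\|A'-\cA\|_2=O(\sqrt d).
\end{equation}
Put $E=(A'-\cA)/d$ and $F=(A-A')/d$, so that $\|F\|_2\le\|A-\EE A\|_2/d+o(1)$. If $d\le(\log N)^{1/2}$, then $\ell_N\le d^2\sigma_N^2$. If $(\log N)^{1/2}<d\le(\log N)^{2/3}$, then $\ell_N=o(d^2)$. In both ranges Proposition \ref{prop:conc}(b) gives the claim. For larger $d$ the maximum degree is w.h.p.\ $O(d+\log N)=o(d^2)$, and we use Proposition \ref{prop:conc}(a) with no deletions.

\emph{Part (b) for $L_\tau$.} Let $w_i=(\max(d_i,\tau)/d)^{-1/2}$ and $W=\mathrm{diag}(w)$. The weight $w_i$ is a bounded Lipschitz function of $d_i/d$, and this function equals $\bar w_i$ at $\delta_i/d$. Hence $\EE\|w-\bar w\|^2=O(N/d)$, and w.h.p.
\begin{equation}\label{eq:w}
\|w-\bar w\|=o(\sqrt N).
\end{equation}
It follows that $\|W\cA W/d-\cM\|_F=o(1)$. By \eqref{eq:trim}, it remains to bound $W(A-A')W/d$.

The probability that some set of $s\le Ne^{-d}$ nodes spans at least $2s$ edges is at most
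\[
\sum_{1\le s\le Ne^{-d}}\Big(\frac{eN}{s}\Big)^s\Big(\frac{Csd}{N}\Big)^{2s}\le\sum_{s\ge1}(Cd^2e^{-d})^s\to0 .
\]
So w.h.p.\ every subgraph on $U$ has a node of degree at most three. Removing such nodes one at a time orients the edges of $A-A'$ with all out-degrees at most three. For a unit vector $v$, the Cauchy--Schwarz inequality gives
\[
\frac{|v^TW(A-A')Wv|}{d}\le2\Big(\sum_{i\to j}\frac{v_i^2}{\tau}\Big)^{1/2}\Big(\sum_{i\to j}\frac{v_j^2}{d_j}\Big)^{1/2}\le2\sqrt{3/\tau}\to0 .
\]

\emph{Part (b) for $L$.} As in \cite{hkp21}, we treat the low degree nodes separately. Take $\tau=\eta d$ with $\eta$ small, and let $T=\{i:d_i<\tau\}$. By \eqref{eq:low}, the expected number of paths of length one or two with both ends in $T$ is at most
\[
\frac{Cd^2}{N}\Big(\sum_ie^{-\delta_i+\eta'd}\Big)^2\le\frac CN\Big(\sum_ie^{-(1-\eta'')\delta_i}\Big)^2\le CN^{2\eta''-1}\Big(\sum_ie^{-\delta_i}\Big)^{2(1-\eta'')}.
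\]
Here $\eta''=C\eta'$, and the last step is H\"older's inequality. Under (C2) the bound tends to zero for small $\eta$. So w.h.p.\ the edges meeting $T$ form disjoint stars with centers in $T$ and leaves outside $T$. On the star with center $i$, the matrix $L$ has norm $(\sum_jA_{ij}/(d_id_j))^{1/2}\le\tau^{-1/2}$. The matrix $L-L_\tau$ is supported on these stars and lies between $0$ and $L$. Hence $\|L-L_\tau\|_2\to0$. \qed

\subsection{Proof of Lemma \ref{lem:value}}

We work on the event of Lemma \ref{lem:graph}, where $\|M\|_2=O(1)$. The following dichotomy deals with columns that mix stars and communities.

\begin{lem}\label{lem:dich}
Fix $s>\sigma$. Let $H$ be row-optimal of order $j\le K$, with the notation of Lemma \ref{lem:row}. Then one of the following holds, uniformly in $H$.
\begin{itemize}
\item[(i)] For some $m\in\{1,2\}$, deleting $m$ suitable columns of $H$ lowers its value by at most $ms^2$.
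\item[(ii)] We have $\max_{kl}Y_{kl}\le1/s$ and $X=G^TSG+o(1)$, where $G=\bar H^TH$.
\end{itemize}
\end{lem}

\begin{proof}
Deleting column $k$ lowers the value by $2x_k^2-X_{kk}^2$. So (i) holds if some $x_k^2\le s^2/2$, and we may assume that this is not the case. If $Y_{kk}>1/s$, the loss is at most $2sX_{kk}-X_{kk}^2\le s^2$. If $Y_{kl}>1/s$ with $k\ne l$, then $x_k,x_l<s$, because $X_{kl}\le\min(x_k,x_l)$. Deleting both columns then loses at most
\[
2(x_k^2+x_l^2-X_{kl}^2)\le2\Big(x_k^2+x_l^2-\frac{x_k^2x_l^2}{s^2}\Big)=2s^2-\frac{2(s^2-x_k^2)(s^2-x_l^2)}{s^2}\le2s^2 .
\]

There remains the case $\max Y_{kl}\le1/s$. By Lemma \ref{lem:row}, $u=\cM[Y,e]u+E[Y,e]u+F[Y,e]u$. Since $\|u\|=O(\sqrt N)$, the first term has bounded entries. Restricting to $U$ and using \eqref{eq:schur},
\[
\|u_U\|\le C\sqrt{|U|}+o(\sqrt N)+(\sigma/s+o(1))\|u_U\| .
\]
Hence $\|u_U\|=o(\sqrt N)$. The $x_k$ are bounded below, so the rows of $H$ indexed by $U$ have total norm $o(1)$. Thus $H^TFH=o(1)$, which gives (ii).
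\end{proof}

\emph{Upper bound.} Apply Lemma \ref{lem:dich} to a global minimizer of order $j$. In case (i), $O_j\le O_{j-m}+ms^2$. In case (ii), $O_j\le V_j+o(1)$, because $G\ge0$ and $\|G\|_2\le1$. Induction on $j$ gives $O_j\le\Phi_j(s)+o(1)$. Now let $s\downarrow\sigma$.

\emph{Lower bound.} Fix $m\le j$; when $\sigma=0$ only $m=0$ is needed. If $m<j$, let $G$ be a $K\times(j-m)$ matrix with positive entries and $\rho=\|G\|_2\le1$. Such matrices are dense in the set defining $V_{j-m}$. Take positive singular vectors with $Gy=\rho v$ and $G^Tv=\rho y$, and put
\[
\alpha_{kl}=\frac{G_{kl}y_l}{\rho v_k},\qquad\beta_{kl}=\frac{G_{kl}v_k}{\rho y_l},\qquad\text{so that}\qquad\sum_l\alpha_{kl}=\sum_k\beta_{kl}=1 .
\]
Split community $k$ into parts $(k,l)$ on which $\sum\bar h_i^2=\alpha_{kl}+o(1)$. Let column $l$ of $H$ equal $\sqrt{\beta_{kl}/\alpha_{kl}}\,\bar h_i$ on part $(k,l)$, for each $k$, and normalize it. Then $\bar H^TH\to G/\rho\ge G$. Since $F\ge0$, the value of $H$ is at least $\|G^TSG\|_F^2-o(1)$.

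If $\sigma>0$, then $\ell_N/d^2\to\sigma^2$. Take $m$ stars from Lemma \ref{lem:graph}(d). Set their $O(\log N)$ rows of $H$ to zero and renormalize, which changes $H$ by $o(1)$. Append the non-negative leading eigenvectors of the stars as new columns. Each adds at least $(1-\epsilon)\sigma^2-o(1)$ to the value. As $G$ and $\epsilon$ are arbitrary, $O_j\ge V_{j-m}+m\sigma^2-o(1)$. \qed

\subsection{Proof of Theorem \ref{th:threshold}}

\emph{Part (a).} Fix $s\in(\sigma,\sigma_*)$ and apply Lemma \ref{lem:dich} to $\hat H$. In case (i) its value would be at most $\max_{m\ge1}(V_{K-m}+ms^2)+o(1)$. This maximum is less than $V_K$, which contradicts admissibility. So (ii) holds w.h.p., and $\|G^TSG\|_F^2\ge V_K-o(1)$. By Lemma \ref{lem:unique} and compactness, $G=I+o(1)$ after a permutation of the columns. Therefore
\begin{equation}\label{eq:cons}
\|\hat H-\bar H\|_F^2=2K-2\,\mathrm{tr}\,G=o(1),\qquad\hat H^TM\hat H=S+o(1).
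\end{equation}
A mis-clustered node contributes at least $\bar h_i^2\ge c/N$ to the first quantity, so $r=o(1)$.

We record one more consequence. Row $k$ of $S$ has norm $\sqrt{\omega_k}\,b_k$. So the matrix $\hat Y$ that Lemma \ref{lem:row} attaches to $\hat H$ satisfies
\begin{equation}\label{eq:Y}
\hat Y=\bar Y+o(1),\qquad\text{where}\quad\bar Y_{kl}=\frac{B_{kl}}{b_kb_l}\quad\text{and}\quad\sigma\max_{kl}\bar Y_{kl}\le\frac\sigma s<1 .
\end{equation}

\emph{Part (b).} We argue by contradiction along a sequence of graphs that satisfy the conclusions of Lemma \ref{lem:graph} and, if $\sigma<\infty$, of Lemma \ref{lem:value}.

Suppose that $\hat H=\bar H+o(1)$ up to a permutation. Its rows in $U$ then have total norm $o(1)$, so $\sqrt{O_K}\le\|S\|_F+o(1+\sigma_N)$. For finite $\sigma$ this contradicts $\Phi_K(\sigma)>V_K$. For $\sigma=\infty$ it contradicts Lemma \ref{lem:graph}(d), which gives $O_K\ge c\sigma_N^2$.

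Next let $\sigma_*<\sigma<\lambda_1$, and suppose that $r\to0$ with the labels aligned. Since $\Phi_K(\sigma)>V_K$, case (i) of Lemma \ref{lem:dich} holds for every $s>\sigma$ and all large $N$. Along a subsequence, we can thus delete a fixed set of $m\in\{1,2\}$ columns and obtain a matrix $H'$ whose value $V'$ satisfies
\begin{equation}\label{eq:near}
V'\ge\Phi_K(\sigma)-m\sigma^2-o(1)\ge\Phi_{K-m}(\sigma)-o(1)\ge O_{K-m}-o(1).
\end{equation}

Let $k$ be a deleted column. Only $o(N)$ nodes of community $k$ lie in the support of $H'$. Let $v$ be column $k$ of $\bar H$ with the entries of these nodes set to zero. Let $h$ be any column of $H'$, and put $g=\bar H^Th\ge0$. As $S$ has positive entries and $F\ge0$,
\[
h^TMh\ge c\|g\|^2-o(1),\qquad v^TMh\ge c\|g\|-o(1).
\]
For fixed $t>0$, replace $h$ by $(h+tv)/\|h+tv\|$. The result lies in $\cH_+^{N\times(K-m)}$. By non-negativity its value is at least
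\[
(1+t^2)^{-2}\{V'+4t(h^TMh)(v^TMh)\}.
\]
Comparing with \eqref{eq:near} and letting $t\downarrow0$, we find that $\|g\|\to0$.

This holds for every column of $H'$, so $H'^TMH'=H'^TFH'+o(1)$ and $V'\le(K-m)\sigma^2+o(1)$. The last bound is trivial if $m=K$. By \eqref{eq:near}, $\Phi_K(\sigma)\le K\sigma^2$. But $\Phi_K(\sigma)\ge\lambda_1^2+(K-1)\sigma^2>K\sigma^2$, a contradiction.

\emph{Part (c).} The hypothesis forces $d=O(\log N)$. The expected number of isolated edges is $(1+o(1))\sum_{i<j}\cA_{ij}e^{-\delta_i-\delta_j}$, which tends to infinity. Two edges with a common node cannot both be isolated. For disjoint edges the joint probability is $1+O(d/N)$ times the product of the probabilities. By Chebyshev's inequality there are w.h.p.\ at least $K$ isolated edges. Placing one column on each gives the value $K$, which is the maximum because $\|L\|_2\le1$.

For any global minimizer, all singular values of $X=\hat H^TL\hat H\ge0$ therefore equal one, so $X$ is a permutation matrix. From $\|L\hat H\|_F^2\le K=\|\hat H^TL\hat H\|_F^2$ we get $L\hat H=\hat HX$. Every row of $L\hat H$ thus has at most one non-zero entry. In other words, no node has neighbors in the supports of two different columns.

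Fix $\epsilon\in(0,1/2)$. By \eqref{eq:trim}, any two sets $I,I'$ of at least $\epsilon N$ nodes satisfy $1_I^TA1_{I'}\ge c\epsilon^2dN-C\sqrt dN>0$. So fewer than $\epsilon N$ nodes have no neighbor in $I$, and any two such sets have a common neighbor. Hence at most one label is used by $\epsilon N$ or more nodes. This gives $1-r\le\max_k\PP(Z=k)+K\epsilon+o(1)$. \qed

\subsection{Proof of Lemma \ref{lem:margin}}

The labels are discontinuous functions of the graph, so we do not perturb $\hat H$ itself. We compare $u$ with the solution of a clipped linear equation that uses the true labels. To that solution we apply the leave-one-out method, in the manner of \cite{afwz20}.

\emph{Step 0: notation.} If $M=A/d$, put $M^\circ=M$ and $w_i=1$. Otherwise put $M^\circ=L_\tau$ and $w_i=(\max(d_i,\tau)/d)^{-1/2}$, where in case (C2) we take $\tau=\eta d$ with $\eta$ small. In all cases $M^\circ_{ij}=w_iw_jA_{ij}/d$, and the $w_i$ are bounded.

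In case (C2), let $T'$ consist of the nodes of degree less than $\tau$ and their neighbors. In the other cases let $T'$ be empty. Then $M-M^\circ$ vanishes outside $T'\times T'$. Choose $\Gamma$ so large that $Ne^{-\Gamma d}\le e^{-d}\Psi$. Since $J_a<\kappa_a$, Lemma \ref{lem:graph}(c) gives a constant $c_0>0$ such that w.h.p.
\begin{equation}\label{eq:zeta}
\zeta:=Ne^{-\Gamma d}+|T'|\le e^{-2c_0d}\Psi .
\end{equation}

Align $\hat H$ as in \eqref{eq:cons}. Let $\hat z$ be its labeling, with a wrong label given to each zero row, and let $\cE=\{i:\hat z_i\ne z_i\}$. Then $|\cE|=o(N)$, and so $Nr=|\cE|$. Let $u$ and $g_k$ be as in Lemma \ref{lem:row}, and put $\bar u_i=b_{z_i}\bar w_i\theta_i$. By \eqref{eq:cons}, $\|u-\bar u\|=o(\sqrt N)$ and $\max_ih_i=o(1)$.

For $\beta\in\mathbb R^K$ let $\bar u^\beta$ have the entries $\beta_{z_i}\bar u_i$. The ratio $\cM_{ij}/\bar u_i$ depends on $i$ only through $z_i$. Hence there is a vector $\hat\beta$ with
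\begin{equation}\label{eq:beta}
\sum_j\cM_{ij}\hat Y_{z_i\hat z_j}u_j=\bar u_i^{\hat\beta}\quad\text{for all }i,\qquad
\hat\beta_a=\frac{1}{b_a}\sum_l\omega_lB_{al}\bar Y_{al}b_l+o(1)=1+o(1).
\end{equation}
So w.h.p.\ $(\hat\beta,\hat Y)$ lies in a deterministic ball of radius $o(1)$ around $(\mathbf 1,\bar Y)$. Let $\mathcal N$ be a deterministic $e^{-\Gamma d}$-net of this ball, with $|\mathcal N|\le e^{Cd}$.

Put $\Xi=M-\cM$ and $\Xi^\circ=M^\circ-\cM$. By Lemma \ref{lem:graph}(b), \eqref{eq:schur} and \eqref{eq:Y}, there is a constant $\rho<1$ such that
\begin{equation}\label{eq:contr}
\|\Xi[Y,e]\|_2\le\rho,\qquad\|\Xi^\circ[Y,e]\|_2\le\rho
\end{equation}
for every $Y$ in the ball and every labeling $e$. Let $\mathcal G$ be an event of probability $1-o(1)$ on which these statements, \eqref{eq:w} and Lemma \ref{lem:graph}(a),(b) all hold. Fix $\epsilon\in(0,1)$.

\emph{Step 1: the clipped equation.} Let $\chi$ clip each coordinate to $[-R,R]$, where the constant $R\ge\max_i\bar u_i$ is chosen in Step 2. For $(\beta,Y)\in\mathcal N$, the right side of
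\begin{equation}\label{eq:clip}
y=\chi\big(\bar u^\beta+\Xi^\circ[Y,z]y\big)
\end{equation}
is a contraction in $y$ on $\mathcal G$. So the equation has a unique solution. The contraction moves $\bar u$ by $o(\sqrt N)$, because $\|E\|_2=o(1)$ and $F$ is supported on $o(N)$ nodes. Hence $\|y-\bar u\|=o(\sqrt N)$, uniformly over $\mathcal N$.

Call node $i$ \emph{bad} if $i\in U$, or if for some point of $\mathcal N$,
\begin{equation}\label{eq:bad}
\sum_jA_{ij}\,|w_jy_j-\bar w_j\bar u_j|>\epsilon d .
\end{equation}
We claim that w.h.p.\ at most $Ne^{-\Gamma d}$ nodes outside $U$ are bad.

Fix $i$ and $(\beta,Y)$. A subscript $-i$ denotes removal of coordinate $i$. Let $w'$ and $M'$ be the analogues of $w$ and $M^\circ$ for the graph with node $i$ removed, and let $\Xi'=M'-\cM_{-i}$. Then $M'=\Lambda M^\circ_{-i}\Lambda$, where $\Lambda$ is diagonal, $\|\Lambda-I\|_2=O(1/d)$, and $\Lambda_{jj}=1$ unless $j$ is a neighbor of $i$. On $\mathcal G$ we thus have $\|\Xi'[Y,z]\|_2\le(1+\rho)/2$. So \eqref{eq:clip}, with coordinate $i$ removed and $\Xi'$ in place of $\Xi^\circ$, has a unique solution $y'$. Evaluating this second contraction at $y_{-i}$ gives
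\[
\|y'-y_{-i}\|\le C|y_i|+C\big\|(M'-M^\circ_{-i})[Y,z]\,y_{-i}\big\| .
\]

Suppose that $i\notin U$, so that $i$ and its neighbors have degrees at most $R_0d$. Write
\[
M'-M^\circ_{-i}=(\Lambda-I)M^\circ_{-i}\Lambda+M^\circ_{-i}(\Lambda-I).
\]
The first term contributes a vector with $O(d)$ non-zero entries, each of size $O(1/d)$. The second contributes a vector of norm at most $C\|(\Lambda-I)y_{-i}\|=O(d^{-1/2})$. Hence $\|y'-y_{-i}\|=O(1)$. Put $v_j=|w'_jy'_j-\bar w_j\bar u_j|$. By \eqref{eq:w} and the Cauchy--Schwarz inequality, on $\mathcal G\cap\{i\notin U\}$,
\[
\max_jv_j\le C,\qquad\sum_jv_j\le\epsilon_NN,\qquad\sum_jA_{ij}|w_jy_j-\bar w_j\bar u_j|\le\sum_jA_{ij}v_j+O(\sqrt d),
\]
for a deterministic sequence $\epsilon_N\to0$.

Define $v$ by the same formula whenever $\|\Xi'[Y,z]\|_2\le(1+\rho)/2$ and the first two bounds hold, and put $v=0$ otherwise. Then $v$ is independent of the edges at $i$. For every fixed $t>0$,
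\[
\PP\Big(\sum_jA_{ij}v_j>\frac{\epsilon d}2\,\Big|\,v\Big)\le\exp\Big\{-\frac{t\epsilon d}2+\frac{Cd}N\sum_j(e^{tv_j}-1)\Big\}\le e^{-t\epsilon d/2+o(d)} .
\]
Take $t$ large and sum over $\mathcal N$. This gives $\PP(\mathcal G,\ i\notin U,\ i\text{ bad})\le e^{-(\Gamma+1)d}$, and Markov's inequality proves the claim.

\emph{Step 2: removing the clipping.} The $i$th coordinate of the argument of $\chi$ in \eqref{eq:clip} is
\[
\bar u_i^\beta-(\cM[Y,z]y)_i+\frac{w_i}d\sum_jA_{ij}Y_{z_iz_j}w_jy_j .
\]
The middle term is $O(\|y\|/\sqrt N)$, and $\|y\|\le\|\bar u\|+o(\sqrt N)$. If $i$ is not bad, the last term is $O(R_0+1)$. For large $N$ the whole expression is then bounded by a constant that does not depend on $R$, and we choose $R$ larger than this constant. At a bad node the expression is $O(1+d_i/d)$. By Step 1 and Lemma \ref{lem:graph}(a),
\begin{equation}\label{eq:lin}
y=\bar u^\beta+\Xi^\circ[Y,z]y+\varphi,\qquad\|\varphi\|^2\le C\zeta .
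\end{equation}

\emph{Step 3: comparison with $u$.} Choose $(\beta,Y)\in\mathcal N$ within $e^{-\Gamma d}$ of $(\hat\beta,\hat Y)$, and let $y$ be the corresponding solution. Subtracting \eqref{eq:lin} from $u=M[\hat Y,\hat z]u$ gives
\begin{align*}
(I-\Xi[\hat Y,\hat z])(u-y)={}&\big(\cM[\hat Y,\hat z]u-\bar u^\beta\big)+(M-M^\circ)[\hat Y,\hat z]y\\
&+\big(\Xi^\circ[\hat Y,\hat z]-\Xi^\circ[\hat Y,z]\big)y+\Xi^\circ[\hat Y-Y,z]y-\varphi .
\end{align*}
We bound the first four terms on the right.
\begin{itemize}
\item The first has bounded entries. By \eqref{eq:beta}, its entries outside $\cE$ are $O(e^{-\Gamma d})$.
\item The second depends only on $y_{T'}$, so its squared norm is $O(|T'|)$.
\item The matrix in the third vanishes on $\cE^c\times\cE^c$ and has norm at most $2$. So the coordinates outside $\cE$ have norm at most $2\|y_\cE\|\le2R\sqrt{|\cE|}$. A coordinate $i\in\cE$ is $O(1+d_i/d)$, and by Lemma \ref{lem:graph}(a) the squares of these sum to $O(|\cE|+\zeta)$.
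\item The fourth has norm $O(e^{-\Gamma d}\sqrt N)$, by \eqref{eq:schur}.
\end{itemize}
Together with \eqref{eq:contr} and \eqref{eq:lin}, this yields
\begin{equation}\label{eq:uy}
\|u-y\|^2\le C(|\cE|+\zeta).
\end{equation}

\emph{Step 4: the scores.} Fix $k$, and put $\tilde y_j=\hat Y_{kz_j}y_j$ and $f_j=\hat Y_{k\hat z_j}u_j-\tilde y_j$. By \eqref{eq:uy} and the boundedness of $y$, $\|f\|^2\le C(|\cE|+\zeta)=o(N)$. We have
\[
g_k=M^\circ\tilde y+(M-M^\circ)\tilde y+Ff+\cM f+Ef .
\]
The second and third terms vanish outside $T'\cup U$. The entries of $\cM f$ are $o(1)$. The number of entries of $Ef$ that exceed $\epsilon$ in absolute value is at most $\|E\|_2^2\|f\|^2/\epsilon^2=o(|\cE|+\zeta)$.

If $i$ is not bad, then $w_i\asymp1$, $d_i\le R_0d$, and \eqref{eq:bad} fails. Also $\hat Y_{kz_j}\bar w_j\bar u_j=\nu(z_j,\theta_j)B_{kz_j}/b_k+o(1)$ uniformly in $j$. So there is a set $\mathcal X$ with $|\mathcal X|\le|\cE|/2+C\zeta$ such that, for all $i\notin\mathcal X$ and all $k$,
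\[
\Big|\frac{g_k(i)}{w_i}-\frac1d\sum_jA_{ij}\,\nu(z_j,\theta_j)\frac{B_{kz_j}}{b_k}\Big|\le C_1\epsilon ,
\]
where $C_1$ does not depend on $\epsilon$. These scores are bounded, so \eqref{eq:row} gives $g_k(i)\le g_{\hat z_i}(i)+o(1)$.

Take $\epsilon<\xi/(3C_1)$. Outside $\mathcal X$, a node in $\cE$ then has $\mu_i<\xi$, and a node not in $\cE$ has $\mu_i\ge-\xi$. Thus $|\cE|\le n(\xi)+|\mathcal X|$ and $n(-\xi)\le|\cE|+|\mathcal X|$. The lemma follows from the bound on $|\mathcal X|$ and \eqref{eq:zeta}. \qed

\subsection{Proof of Theorem \ref{th:rate}}

We may assume $\epsilon<\min(c_0,1)$. For $k\ne z_i$ write $\mu_{ik}=d^{-1}\sum_jA_{ij}c_{z_ik}(z_j,\theta_j)$.

\emph{Upper bound.} Let $t>0$ attain $J_{z_ik}$. Chernoff's bound and (A2) give, uniformly in $i$,
\[
\PP(\mu_{ik}<\xi)\le\exp\Big\{t\xi d-\sum_{j\ne i}\cA_{ij}\big(1-e^{-tc_{z_ik}(z_j,\theta_j)}\big)\Big\}=\exp\{t\xi d-d\theta_iJ_{z_ik}+o(d)\}.
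\]
For small $\xi$ this gives $\EE n(\xi)\le e^{\epsilon d/2}\Psi$. Markov's inequality and Lemma \ref{lem:margin} prove the upper bound.

\emph{Lower bound.} There is nothing to prove when $\Psi<e^{\epsilon d}$. So assume $\Psi\ge e^{\epsilon d}$, which implies $d=O(\log N)$. Along any sequence of nodes with $z_i=a$ and $\theta_i\to\theta_0$,
\[
\frac1d\log\EE e^{-td\mu_{ik}}\to-\theta_0\,\EE\big[\vartheta B_{aZ}(1-e^{-tc_{ak}(Z,\vartheta)})\big],\qquad t\in\mathbb R .
\]
The limit is finite and differentiable in $t$. By the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz98}, $\mu_{ik}$ satisfies a large deviation principle with speed $d$ and rate function
\[
x\mapsto\sup_{t\in\mathbb R}\Big\{-tx+\theta_0\,\EE\big[\vartheta B_{aZ}(1-e^{-tc_{ak}(Z,\vartheta)})\big]\Big\}.
\]
Since $c_{ak}$ takes both signs, this function is finite and jointly continuous in $(x,\theta_0)$. It equals $\theta_0J_{ak}$ at $x=0$. By compactness we can choose $\xi>0$ such that $\PP(\mu_i<-\xi)\ge\exp(-d\theta_iJ_{z_i}-\epsilon d/2)$ for all $i$ and all large $N$. Hence
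\begin{equation}\label{eq:mean}
\EE n(-\xi)\ge e^{-\epsilon d/2}\Psi\ge e^{\epsilon d/2}.
\end{equation}

Let $I_i=1\{\mu_i<-\xi\}$. For $j\ne i$, the variables $I_i$ and $I_j$ are independent given $A_{ij}$. Writing $\pi_i^s=\EE[I_i\mid A_{ij}=s]$ and $\pi_j^s=\EE[I_j\mid A_{ij}=s]$, we get
\[
\mathrm{Cov}(I_i,I_j)=\cA_{ij}(1-\cA_{ij})(\pi_i^1-\pi_i^0)(\pi_j^1-\pi_j^0)\le\EE[A_{ij}I_i]+\cA_{ij}\EE I_i .
\]
Sum over $i$ and $j$, and use \eqref{eq:tail} with $Ne^{-\Gamma d}\le e^{-d}\Psi$. This gives
\[
\mathrm{Var}\,n(-\xi)\le Cd\,\EE n(-\xi)+Ne^{-\Gamma d}\le C'd\,\EE n(-\xi).
\]
By \eqref{eq:mean} and Chebyshev's inequality, $n(-\xi)\ge\frac12e^{-\epsilon d/2}\Psi$ w.h.p. Lemma \ref{lem:margin} then gives $Nr\ge(\frac14e^{-\epsilon d/2}-e^{-c_0d})\Psi\ge e^{-\epsilon d}\Psi$. \qed

\subsection{Proof of Corollaries \ref{cor:exact} and \ref{cor:pp}}

For some $c_1>0$ we have $\Psi\le Ne^{-c_1d}$. If also $\Psi\le N^{-c}$, then $\Psi^{1+c}\le e^{-cc_1d}$, so $e^{\epsilon d}\Psi<1$ for small $\epsilon$. If $\Psi\ge N^c$, then $d=O(\log N)$, so $e^{-\epsilon d}\Psi\ge1$ for small $\epsilon$. In the SBM with $d=\alpha\log N$ we have $\Psi\asymp N^{1-\alpha\min_aJ_a}$. This proves Corollary \ref{cor:exact}.

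In Corollary \ref{cor:pp}, none of $\kappa_a$, $\omega_a$ and $b_a$ depends on $a$. So $c_{ak}(l,\theta)$ is a non-zero constant times $\nu(l,\theta)(1\{l=a\}-1\{l=k\})$, and
\[
J_{ak}=\frac1K\max_{t\in\mathbb R}\EE[\vartheta\,\psi(t\nu)],\qquad\psi(s)=p(1-e^{-s})+q(1-e^s).
\]
Here $\nu$ is constant for the Laplacians and $\nu=\vartheta$ for the adjacency matrix. The maximum of $\psi$ is $(\sqrt p-\sqrt q)^2$, attained only at $s=\frac12\log(p/q)\ne0$. This gives both formulas and the condition for equality. For the adjacency matrix, $S=\EE[\vartheta^2]B/K$ has $\lambda_2=\dots=\lambda_K=|p-q|\EE[\vartheta^2]/K$, and \eqref{eq:sandwich} determines $\sigma_*$. \qed

\end{document}
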